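# Information and Memory Thresholds for Free Observations in Sequential Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that pays to check objects for change can often watch some other variable for free, such as a news page, a feed, or a stock price. We ask how much such a variable must say, and how much it must remember, before it is of any use.

We answer this question for rare changes, optimizing over all observation models and all sensing policies. Let each object change with probability $q$ per step. For observations driven by the current changes, we determine the best regret at each information rate, including the leading constant. Halving the regret takes about $\frac14\log_2(1/q)$ bits per change, whereas two bits suffice for an observation with enough hidden memory. We then determine the trade-off between these extremes. To first order, doubling the hidden memory replaces one bit per change, and memory kept in observed variables is worth nothing. The lower bounds allow joint coding of any number of objects and full feedback from the agent.

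## 1 Introduction

Crawlers, caches and monitoring systems need to find changes quickly, and each check has a price. Side information can lower the bill. For example, an edit to the page of a political party suggests that the page of one of its candidates was edited too. But a free page that serves many costly pages can say only a little about each of their changes.

Hajishirzi *et al.* [2009] model this situation as a POMDP and give greedy sensing algorithms for it. Their free observations come in two forms. For multiple objects, a shared observation node is a child of the current changes. For a single object, the observations may also depend on hidden variables that persist in time. They take the node as given, and they leave open both the choice of a node and the distance to an oracle that senses exactly when changes occur. In this paper we ask how close to the oracle the best node of a given size can bring the agent, and whether the two forms differ.

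Our main contribution is to show that they differ by an unbounded factor and to locate the thresholds. With no observations, the gap to the oracle is about $\rho_0=\sqrt{2acq}$, where $a$ and $c$ are the prices of sensing and of delay. First (Section 3), we consider nodes without hidden variables that convey $\beta$ nats per change. The least gap is asymptotically the lower convex envelope of $\min\{\rho_0,ae^{-\beta}\}$. It falls only linearly until $\beta\approx\frac12\ln(1/q)$. Second (Section 4), we allow hidden variables that hold about $q^{-\omega}$ steps' worth of changes. The threshold moves to $(\frac12-\omega)\ln(1/q)$, and we find the leading constant below it and the exponent above it. Finally (Section 5), we give a greedy procedure that selects which of several unequal objects a node should report on.

Related questions have been studied in web crawling. Cho and Garcia-Molina [2003] schedule crawls without side information. Kolobov *et al.* [2019] add perfect change signals, and Busa-Fekete *et al.* [2025] find the optimal policy for noisy ones. These works fix a separate signal for each page. We optimize the signal and let it mix the pages, so sensing one page can decode old observations about another.

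Our upper bounds use approximate membership filters [Bloom, 1970], sent periodically as in [Fan *et al.*, 2000]. A filter with false positive rate $\varepsilon$ needs about $\ln(1/\varepsilon)$ nats per element [Carter *et al.*, 1978]. That bound concerns one set and one message. It does not cover an agent that accumulates weak evidence from many messages and mixes it with its own tests.

In the theory of rational inattention, the observation channel is optimized under an information constraint or cost [Shafieepoorfard *et al.*, 2016; Barilla, 2025]. There the channel reads the whole current state, which here would mean remembering every undetected change for free. A node without that memory is a sequence of separate encoders, and separate encoders can sometimes gain much from algebraic structure [Körner and Marton, 1979]. To our knowledge, no earlier bound for change detection accounts for this restriction.

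We borrow three proof ideas. They are the product structure of communication transcripts [Bar-Yossef *et al.*, 2004], the disclosure of a machine's memory at block boundaries [Alon *et al.*, 1999], and the principle that memoryless arrivals see time averages [Wolff, 1982]. The new step combines them to express delay through the posterior probabilities held just before sensing. This removes time from the problem.

## 2 Sensing with a Shared Observation Node

In this section we state the model. Logarithms are natural, all alphabets are finite, and $L=\ln(1/q)$.

There are $n$ sensing objects. The variable $G_i^t$ equals 1 if object $i$ changes at step $t$. These variables are independent, and each equals 1 with probability $q$. The variable $C_i^t$ equals 1 if $i$ has changed since it was last sensed, and we then call $i$ *stale*. Initially no object is stale. The *public history* $F^t$ consists of all observations, actions and sensing results through step $t$. Step $t$ has three parts.

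- The vector $G^t$ is drawn, independently of the past.
- The *node* draws a hidden variable $K^t$ and an observation $O^t$. Their joint distribution may depend in any way on $K^{t-1}$, $G^t$ and $F^{t-1}$. The value $K^0$ is constant.
- The agent sees $O^t$, chooses a set of objects (possibly at random), and learns $C_i^t$ for each of them.

The agent gains $r$ for sensing a stale object, loses $a$ for sensing any other object, and loses $p$ for leaving a stale object idle. The constants $r,a,p$ are positive. These are the rewards of [Hajishirzi *et al.*, 2009], but we average them over time instead of discounting.

The oracle earns $rq$ per object and step. Let $\rho_N$ be $rq$ minus the agent's expected reward per object and step during the first $N$ steps. The *regret* is $\rho=\liminf_N\rho_N$.

A node, run with a given policy, has *rate* at most $\beta$ and *memory* at most $w$ if

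$$\limsup_N\beta_N\le\beta,\quad\text{where }\ \beta_N=\frac1{nqN}\sum_{t\le N}I(K^{t-1},G^t;O^t\mid F^{t-1}),\qquad\text{and}\qquad H(K^t)\le nqw\ \text{ for all }t.$$

Thus the rate counts nats per change. It is at most $\ln|\mathcal O|/(nq)$ for an observation alphabet $\mathcal O$. Only hidden memory is charged, since the node may consult the whole public history. The multiple-object model of Hajishirzi *et al.* has $w=0$. A node that reads $C^t$ is included by keeping a copy of $C^t$ in $K^t$.

Let $\rho^*(\beta,w)$ be the infimum of the regret over all such nodes and policies. Asymptotic notation refers to $q\to0$ with $r,a,p$ fixed. All our bounds are uniform in $n\ge1$, so we omit $n$ from the notation. Put

$$c=p+q(r+a),\qquad \rho_0=\sqrt{2acq}.$$

**Proposition 2.1** *Among the pairs $(i,t)$ with $t\le N$, let $\sigma_N$ be the expected fraction that are sensed, and $s_N$ the expected fraction that are stale and idle. Then*

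$$\rho_N=a\sigma_N+cs_N-aq+O(1/N).\tag{1}$$

PROOF An object is stale at step $t$ if it was stale and idle at step $t-1$. Otherwise it is stale with probability $q$. Summing over $t$ shows that the fraction of successful sensings is $d=q(1-s_N)+O(1/N)$. The average reward is $rd-a(\sigma_N-d)-ps_N$. ■

## 3 Nodes without Hidden Variables

In this section we determine $\rho^*(\beta,0)$. The procedure in Figure 1 describes a node and a policy together. With $b=1$ it needs no hidden variables. We allow a general block length $b$ here and in the lemmas because Section 4 uses it.

> **PROCEDURE** DIGEST$(\alpha,b,\varepsilon)$
>
> Each object alternates periodically between *covered* stretches, made of whole blocks of $b$ steps, and *uncovered* stretches, made of whole periods of $P=\lceil\sqrt{2a/(cq)}\,\rceil$ steps. It is covered for a fraction $\alpha$ of the time.
>
> 1. During a block, the node records whether the object has changed.
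> 2. At the last step of the block, the node flags the object if it has changed. Otherwise it flags it with probability $\varepsilon$, independently. It then clears the record.
> 3. The agent senses the object when it is flagged, and at the last step of each uncovered period.

*Figure 1: A node that reports on part of the changes and ignores the rest.*

**Proposition 3.1** *For rational $\alpha$, DIGEST has rate at most $\alpha\ln(1/\varepsilon)$, memory at most $(b-1)(1+L)$, and regret at most*

$$(1-\alpha)\rho_0+\alpha\Big(\frac{a\varepsilon}{b}+\frac{cq(b-1)}2\Big).\tag{2}$$

PROOF Mutual information is at most the expected divergence of the conditional output law from any fixed reference law. Take independent $\varepsilon$-coins as the reference. Each changed object in a block then contributes $\ln(1/\varepsilon)$, and the others contribute zero.

A record equals 1 with a probability $x$ that is zero or lies in $[q,q(b-1)]$. Its entropy is at most $x(1+\ln(1/x))\le q(b-1)(1+L)$.

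Covered stretches have $\sigma\le q+\varepsilon/b$ and $s\le q(b-1)/2$. Uncovered stretches have $\sigma=1/P$ and $s\le q(P-1)/2$. Now apply (1). ■

Since $\rho^*$ is an infimum, we may also use irrational $\alpha$, approximating from below. For small $q$, define $\beta_*>0$ by $a(1+\beta_*)e^{-\beta_*}=\rho_0$. Then $\beta_*=\frac12L+\ln L+O(1)$. The lower convex envelope of $\min\{\rho_0,ae^{-\beta}\}$ on $\beta\ge0$ is

$$\Psi(\beta)=\begin{cases}\rho_0\Big(1-\dfrac{\beta}{1+\beta_*}\Big)&\beta\le\beta_*,\\[2mm] ae^{-\beta}&\beta\ge\beta_*.\end{cases}\tag{3}$$

We now show that no node without hidden variables does substantially better. We first embed the agent's history in a richer transcript, under which different blocks of time stay independent. We then express sensing, delay and information through the posteriors in this transcript. What remains is an inequality about a single list of probabilities.

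Let $N$ be a multiple of $b$, and cut the first $N$ steps into blocks of length $b$. The *cell* $(i,j)$ is the vector of all $G_i^t$ with $t$ in block $j$. It is *changed* if it is nonzero, which has probability $Q=1-(1-q)^b\le qb$. The *transcript* lists, for $t=1,\dots,N$ in turn:

1. the observation $O^t$, followed by $K^t$ if $t$ ends a block;
2. the agent's action;
3. for each sensed object $i$ in turn, all its unlisted cells whose blocks start at or before $t$.

At the end, the transcript lists the remaining cells of each object in turn. It is used only in the analysis, and the agent does not see it. Its entries through step $t$ determine $F^t$.

A nonempty group of cells of one object that are listed together is a *batch*. For each cell of a batch, let $M$ be the probability that it is changed, given the transcript just before the batch. We attach four numbers to a batch:

- $S$ is the sum of its values $M$;
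- $m$ is the largest of these values, and $u=S-m$;
- $W$ is the conditional expectation of $(Z-1)^+$ given the same prefix, where $Z$ is the number of changed cells in the batch.

For a quantity $f$ attached to batches, write $\langle f\rangle=\frac1{nN}E\sum_{\text{batches}}f$.

**Lemma 3.2** *Given any prefix of the transcript, the arrays of changes in different blocks are independent.*

PROOF Fix the prefix, and consider its probability as a function of the whole array $g$ of changes. It is a product of three kinds of factors. The probabilities of the actions do not depend on $g$. The indicator that a listed cell agrees with $g$ depends on one block. The node's transition probabilities are multiplied over time and summed over the unlisted values of $K$. The prefix fixes every public history that appears in them, and it fixes $K$ at the block boundaries. So this sum splits into one factor per block. The prior is also a product over blocks, and hence so is the posterior. ■

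**Lemma 3.3** *For every policy and every node with memory at most $w$:*

*(a) $\langle1\rangle\le\sigma_N+1/N$, $\ \langle\text{number of cells}\rangle=1/b$, and $\langle S\rangle=Q/b$;*

*(b) $\langle W\rangle\le q(s_N+qb)$;*

*(c) $\big\langle\sum M\ln(M/Q)\big\rangle\le q(\beta_N+w/b)$, where the sum runs over the cells of the batch.*

*If the values of $K$ are left out of the transcript, then (a) still holds, and (c) holds without the term $w/b$.*

PROOF Given in the appendix. ■

Part (b) measures delay by counting the changes that hit an already stale object. It lets us give each batch the price $B=a+cW/q$. By (1) and Lemma 3.3,

$$\langle B\rangle\le\rho_N+aq+cqb+O(1/N).\tag{4}$$

The next lemma says that only the largest posterior in a batch can be collected cheaply. All remaining probability costs essentially $\rho_0/q$ per unit, just as it does with no observations.

**Lemma 3.4** *Every batch satisfies $W\ge mu$. For all sufficiently small $q$, it also satisfies*

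$$B\ge(1-q^{1/4})\,\rho_0u/q.\tag{5}$$

PROOF Sort the values as $m=M_1\ge M_2\ge\cdots$, with partial sums $S_j$. The cells lie in different blocks, so Lemma 3.2 gives

$$W=\sum_{j\ge2}M_j\Big(1-\prod_{l<j}(1-M_l)\Big).$$

Each bracket is at least $m$, so $W\ge mu$. Each bracket is also at least $1-e^{-S_{j-1}}\ge1-e^{-(S_j-m)}$. Therefore

$$W\ge\int_0^u(1-e^{-x})\,dx=u-1+e^{-u}\ge\frac{u^2}{2+u},$$

where the last step is equivalent to $\tanh(u/2)\le u/2$.

If $u\le q^{1/4}$, the arithmetic–geometric mean inequality gives $B\ge(\rho_0u/q)\sqrt{2/(2+u)}$, which implies (5). If $u>q^{1/4}$, then $u/(2+u)\ge q^{1/4}/3\ge\rho_0/c$ for small $q$, so $cW/q\ge\rho_0u/q$. ■

**Theorem 3.5** *Uniformly in $\beta\ge0$ and $n\ge1$,*

$$(1-o(1))\,\Psi(\beta)-(a+c)q\ \le\ \rho^*(\beta,0)\ \le\ \Psi(\beta).$$

*In particular, $\rho^*(\beta,0)=(1+o(1))\Psi(\beta)$ whenever $L-\beta\to\infty$.*

PROOF Given in the appendix. ■

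Reporting every change exactly takes $L+1+o(1)$ nats per change. So the formula is sharp on the whole range of rates, apart from a bounded interval at the top. Below $\beta_*$, an asymptotically best node describes some changes precisely and says nothing about the others.

The theorem applies directly to the Wikipedia construction of Hajishirzi *et al.*, in which the observations are the changes of other pages.

**Corollary 3.6** *Suppose that there are no hidden variables and that $O^t$ consists of $k$ bits, each equal to 1 with probability at most $q$. For every dependency graph, every choice of conditional probabilities, and every policy,*

$$\rho\ge(1-2k/n-o(1))\,\rho_0.$$

PROOF We may assume $k\le n/2$. The entropy of $O^t$ bounds the rate by $(k/n)(1+L)$. By convexity, $\Psi(\beta)\ge\rho_0(1-\beta/(1+\beta_*))$ for all $\beta$. Finally, $1+\beta_*=(\frac12+o(1))L$ and $q=o(\rho_0)$. ■

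Thus, to first order, a free page that changes as often as the costly ones can remove the regret of at most two of them.

## 4 Nodes with Hidden Variables

In this section we allow the node to remember. A node without memory wastes information because each report also tells the agent exactly when the change would have happened. A node with memory can pool a block of steps and forget the order of its changes. We show that, to first order, memory has no better use than this.

**Lemma 4.1** *Mark some cells in each batch. Let $\nu=\langle\text{number of marked cells}\rangle$ and $Aq=\langle\text{sum of }M\text{ over the marked cells}\rangle$. Then*

$$A\ln\frac1{b\nu}\le\beta_N+\frac wb+2.$$

*If $K$ is left out of the transcript, the term $w/b$ can be dropped.*

PROOF By the log-sum inequality, the marked cells contribute at least $Aq\ln\frac{Aq}{Q\nu}$ to the left side of Lemma 3.3(c). Since $Q\le qb$ and $A\ln A\ge-1$, this is at least $Aq\ln\frac1{b\nu}-q$. Every other cell has $M\ln(M/Q)\ge-Q$, so the other cells contribute at least $-Q/b\ge-q$. ■

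**Theorem 4.2** *Fix $0\le\kappa<1$ and $\omega\ge0$. Let $\beta=\kappa\ln(1/q)$ and $w=q^{-\omega}$.*

*(i) If $\kappa+\omega<\frac12$, then*
$$\rho^*(\beta,w)=\Big(1-\frac{\kappa}{\frac12-\omega}+o(1)\Big)\rho_0.$$

*(ii) If $\kappa+\omega\ge\frac12$, then*
$$\rho^*(\beta,w)=q^{\min\{\kappa+\omega,\ (1+\kappa)/2\}+o(1)}.$$

PROOF Given in the appendix. ■

The order of the regret therefore depends on the two resources only through $\beta+\ln w$, until memory stops helping at $\omega=(1-\kappa)/2$. At a constant rate, memory is useless unless $w$ is at least of the order of the polling period $P$.

**Corollary 4.3** *Fix $\beta>0$. If $w=o(q^{-1/2})$, then $\rho^*(\beta,w)=(1-o(1))\rho_0$. For some $w=O(q^{-1/2}L)$, on the other hand, $\rho^*(\beta,w)\le e^{-\beta/2}\rho_0$.*

PROOF For the first claim, take $b=\max\{1,\lceil w\rceil\}$ and a policy with $\rho\le\rho_0$. Let $N\to\infty$ along multiples of $b$ with $\rho_N\to\rho$. By (4), $\langle1\rangle=O(\sqrt q)$, so $b\langle1\rangle=o(1)$. Marking a largest cell in each batch, Lemma 4.1 gives $\langle m\rangle=o(q)$. Hence $\langle u\rangle=Q/b-\langle m\rangle=(1-o(1))q$, and (4) and (5) give $\rho\ge(1-o(1))\rho_0$.

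For the second claim, use (2) with $\alpha=1$, $\varepsilon=e^{-\beta}$ and $b=\lceil\sqrt{2a\varepsilon/(cq)}\,\rceil$. ■

So two bits per change halve the regret when memory is available. Without it, Theorem 3.5 shows that the same gain takes $(\frac14+o(1))\log_2(1/q)$ bits.

## 5 Objects with Different Parameters

In this section each object has its own change probability $q_i$ and its own rewards $r_i,a_i,p_i$. The rewards lie in a fixed compact subset of $(0,\infty)$, and $\max_iq_i\to0$. Define $c_i$, $\beta_{*,i}$ and $\Psi_i$ as before. The node has no hidden variables, and it conveys at most $R$ nats per step on average about all the objects together.

The procedure in Figure 2 ranks the objects by the regret they save per nat and serves them in that order.

> **PROCEDURE** SELECT$(R)$
>
> 1. For each $i$, set $\lambda_i\leftarrow a_ie^{-\beta_{*,i}}/q_i$ and $\beta_i\leftarrow0$.
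> 2. Lower a price $\lambda$ from $\max_i\lambda_i$, and stop as soon as $\sum_iq_i\beta_i=R$:
>    - (a) when $\lambda$ reaches $\lambda_i$, pause and raise $\beta_i$ from $0$ to $\beta_{*,i}$;
>    - (b) while $\lambda<\lambda_i$, keep $\beta_i=\ln\big(a_i/(\lambda q_i)\big)$.
> 3. For each $i$, run DIGEST$(\beta_i/\theta_i,\,1,\,e^{-\theta_i})$ with $\theta_i=\max\{\beta_i,\beta_{*,i}\}$.

*Figure 2: Choosing what the observation node should report.*

**Theorem 5.1** *Let $\beta_i$ be the rates returned by SELECT. The infimum of the total regret, over all nodes without hidden variables and all policies that respect the budget $R$, lies between*

$$(1-o(1))\sum_i\Psi_i(\beta_i)-\sum_i(a_i+c_i)q_i\qquad\text{and}\qquad\sum_i\Psi_i(\beta_i).$$

PROOF The upper bound follows from Proposition 3.1.

The function $\Psi_i$ is convex. Its slope is $-q_i\lambda_i$ up to $\beta_{*,i}$ and $-a_ie^{-\beta}$ afterwards. So at the final price, $\beta_i$ minimizes $\Psi_i(\beta)+\lambda q_i\beta$ over $\beta\ge0$. It follows that SELECT minimizes $\sum_i\Psi_i(\beta_i)$ subject to $\sum_iq_i\beta_i\le R$.

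For the lower bound, take $b=1$, and let $\langle f\rangle_i$ be $1/N$ times the expected sum of $f$ over the batches of object $i$. Define $\beta_i'$ by $q_i\beta_i'=\langle\sum M\ln(M/q_i)\rangle_i$. Jensen's inequality gives $\beta_i'\ge0$. The proofs of Lemmas 3.2–3.4 do not use equality of the parameters. They give parts (a) and (b) of Lemma 3.3 for each object separately, and part (c) in the form $\limsup_N\sum_iq_i\beta_i'\le R$.

The proof of Theorem 3.5, applied to object $i$ alone, now gives $\langle B\rangle_i\ge(1-o(1))\Psi_i(\beta_i')$, uniformly in $i$. Sum over $i$, apply (4), and let $N\to\infty$, using that the constrained minimum is continuous in $R$. ■

## 6 Conclusion & Future Work

We determined how much a shared free observation can reduce the gap between a sensing agent and the oracle. Without hidden variables, any constant-factor gain needs a constant fraction of the entropy of the changes. Joint coding across objects, feedback and public memory do not alter the leading term. Hidden memory does, at an exchange rate of one bit per change for each doubling.

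The results have two limitations. First, they concern rare changes and average reward. The exact trade-off for a fixed $q$, or under discounting, remains open. Second, Theorem 4.2(ii) gives only the exponent. Finding its leading term would need a finer account of how many nats a node must store for each change that it has not yet reported.

## 7 Appendix

### Proof of Lemma 3.3

Give the transcript a fixed sequence of slots, some of which may be empty. In particular, there is one slot for the possible batch of each object at each step, and one for each object at the end. The prefix before a slot determines which cells the slot lists. Every cell is listed exactly once.

Let $P_{ij}$ be the posterior law of cell $(i,j)$ just before it is listed, and let $P_0$ be its prior law. Conditioning on the prefix and summing over slots gives $EP_{ij}=P_0$. In particular, $EM=Q$ for each cell.

**(a)** Each sensing produces at most one batch, and each object has at most one further batch at the end. There are $nN/b$ cells, each with $EM=Q$.

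**(b)** By the same conditioning, $nN\langle W\rangle$ is the expected number of changed cells that have an earlier changed cell in their batch. Cell $(i,j)$ has an earlier changed cell in its batch exactly when the following event $E_{ij}$ occurs: for some $j'<j$, cell $(i,j')$ is changed and $i$ is not sensed in blocks $j',\dots,j-1$.

This event is determined by the actual process before block $j$, so it is independent of cell $(i,j)$. Thus

$$nN\langle W\rangle=Q\sum_{i,j}P(E_{ij}).$$

On $E_{ij}$, either cell $(i,j-1)$ is changed, or $i$ is stale and idle at all $b$ steps of block $j-1$. Therefore $\sum_{i,j}P(E_{ij})\le(nN/b)(Q+s_N)$. The claim follows from $Q\le qb$.

**(c)** The full transcript determines $G=(G^1,\dots,G^N)$. By the chain rule,

$$\sum_{i,j}H(P_0)=H(G)=\sum_{\text{slots}}I(G;\text{slot}\mid\text{prefix}).\tag{6}$$

An action contributes zero. Each of the $N/b$ listed values of $K$ contributes at most $nqw$. By subadditivity of entropy, the batches together contribute at most $\sum_{i,j}EH(P_{ij})$.

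For the slot of $O^t$, the prefix determines $F^{t-1}$, so

$$H(O^t\mid\text{prefix})\le H(O^t\mid F^{t-1}).$$

By the definition of a node,

$$H(O^t\mid\text{prefix},G)\ge H(O^t\mid\text{prefix},G,K^{t-1})=H(O^t\mid F^{t-1},G^t,K^{t-1}).$$

This slot therefore contributes at most $I(K^{t-1},G^t;O^t\mid F^{t-1})$. Substituting in (6),

$$\sum_{i,j}\big(H(P_0)-EH(P_{ij})\big)\le nNq\,(\beta_N+w/b).$$

Since $EP_{ij}=P_0$, each term on the left equals the expected divergence $E\,D(P_{ij}\|P_0)$. By data processing, it is at least

$$E\Big[M\ln\frac MQ+(1-M)\ln\frac{1-M}{1-Q}\Big]\ge E\Big[M\ln\frac MQ+Q-M\Big]=E\Big[M\ln\frac MQ\Big].$$

This proves (c). None of these arguments uses Lemma 3.2. If $K$ is left out of the transcript, its slots simply disappear from (6). ■

### Proof of Theorem 3.5

*Upper bound.* Let $\theta=\max\{\beta,\beta_*\}$. By (2), DIGEST$(\beta/\theta,1,e^{-\theta})$ has regret at most $\Psi(\beta)$.

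*Lower bound.* Take $b=1$, so that $Q=q$. We show that

$$\langle B\rangle\ge(1-o(1))\Psi(\beta_N),\tag{7}$$

where the $o(1)$ depends only on $q$ and the rewards. The theorem then follows from (4) as $N\to\infty$, because $\Psi$ is continuous and decreasing.

Put

$$\theta=\max\{\beta_N,\beta_*\},\qquad\Delta=1+\theta-\beta_N\ge1,\qquad y=qe^\theta,\qquad V=\frac{a(1+\theta)}y.$$

Then $\Psi(\beta_N)=ae^{-\theta}\Delta$. Also $V\le\rho_0/q$, because $(1+\theta)e^{-\theta}$ decreases in $\theta$.

We first claim that every batch satisfies

$$VS-\frac ay\,m\ln\frac mq\le(1+o(1))B.\tag{8}$$

With $z=m/y$, the left side equals $Vu+az(1-\ln z)$. The function $z(1-\ln z)$ is at most 1, and it tends to 0 as $z\to0$. There are two cases.

- If $m\ge\rho_0/c$, then $W\ge mu$ gives $cW/q\ge\rho_0u/q\ge Vu$. The left side of (8) is therefore at most $cW/q+a=B$.
- If $m<\rho_0/c$, then
$$z\le\frac{\rho_0e^{-\beta_*}}{cq}=\frac{\rho_0^2}{acq(1+\beta_*)}=\frac2{1+\beta_*}=o(1).$$
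So $az(1-\ln z)\le o(1)\,B$, while $Vu\le B/(1-q^{1/4})$ by (5).

This proves (8).

Next let $x=\langle u\rangle/q\in[0,1]$. Remove one largest cell from each batch. At most one cell per object and step remains, so by the log-sum inequality the remaining cells contribute at least $qx\ln x$ to Lemma 3.3(c). Since $x\ln(1/x)\le\sqrt x$,

$$\Big\langle m\ln\frac mq\Big\rangle\le q(\beta_N+\sqrt x).$$

Averaging (8) and using $\langle S\rangle=q$ gives

$$(1+o(1))\langle B\rangle\ge ae^{-\theta}(\Delta-\sqrt x).\tag{9}$$

If $\langle B\rangle\ge\Psi(\beta_N)$, then (7) already holds. Otherwise (5) gives, for small $q$,

$$x\le\frac{2\langle B\rangle}{\rho_0}\le\frac{2ae^{-\beta_*}\Delta}{\rho_0}=\frac{2\Delta}{1+\beta_*}.$$

Since $\Delta\ge1$, we get $\sqrt x\le\Delta\sqrt{2/(1+\beta_*)}=o(\Delta)$. Now (9) implies (7). ■

### Proof of Theorem 4.2

*Upper bounds.* For (i), run DIGEST with

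$$b=1+\Big\lfloor\frac w{1+L}\Big\rfloor,\qquad\varepsilon=\frac{b\sqrt q}L,\qquad\alpha=\frac\beta{\ln(1/\varepsilon)}.$$

Here $\ln(1/\varepsilon)=(\frac12-\omega+o(1))L$, so $\alpha\to\kappa/(\frac12-\omega)<1$. The rate and memory constraints hold by Proposition 3.1. Both $\varepsilon/b$ and $qb$ are $o(\sqrt q)$, so (2) is $(1-\alpha+o(1))\rho_0$.

For (ii), let $\omega'=\min\{\omega,(1-\kappa)/2\}$. Take $\alpha=1$, $\varepsilon=q^\kappa$ and $b=1+\lfloor q^{-\omega'}/(1+L)\rfloor$. Then (2) is $O(Lq^{\kappa+\omega'}+q^{1-\omega'})$. Since $1-\omega'\ge\kappa+\omega'=\min\{\kappa+\omega,(1+\kappa)/2\}$, this is the claimed bound.

*Lower bounds.* Fix a node and a policy with regret $\rho$. In each case below we choose $b$ with $qb\to0$, so that $Q/b=(1-o(1))q$. We then choose a large multiple $N$ of $b$ such that $\rho_N\le\rho+q$, $\beta_N\le\beta+1$, and all $O(1/N)$ terms are at most $q$. This is possible because rewards are bounded, so restricting $N$ to multiples of $b$ does not change the liminf. By (1), (4) and Lemma 3.3(a),

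$$\langle1\rangle=O(\rho+q),\qquad s_N=O(\rho+q),\qquad\langle B\rangle\le\rho+O(qb).\tag{10}$$

When $b=\lceil w\rceil$, marking a largest cell of each batch in Lemma 4.1 gives

$$\frac{\langle m\rangle}q\,\ln\frac1{b\langle1\rangle}\le\kappa L+4.\tag{11}$$

**Part (i).** We may assume $\rho\le\rho_0$. Take $b=\lceil w\rceil$. By (10), the logarithm in (11) is at least $(\frac12-\omega)L-O(1)$. Hence

$$\frac{\langle u\rangle}q=\frac{Q}{qb}-\frac{\langle m\rangle}q\ge1-\frac\kappa{\frac12-\omega}-o(1).$$

By (5), $\langle B\rangle\ge(1-o(1))\rho_0\langle u\rangle/q$. Since $qb=o(\rho_0)$, the last inequality in (10) completes the proof.

**Part (ii).** Let $\gamma_*=\min\{\kappa+\omega,(1+\kappa)/2\}$, which lies in $[\frac12,1)$. Suppose that for some fixed $\gamma\in(\gamma_*,1)$ there are arbitrarily small $q$ with a node and policy of regret $\rho\le q^\gamma$. We derive a contradiction in each of two cases.

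*Case $\kappa+\omega<(1+\kappa)/2$.* Here $\gamma_*=\kappa+\omega<1-\omega$, so we may decrease $\gamma$ until $\gamma_*<\gamma<1-\omega$. Take $b=\lceil w\rceil$. By (10), $\langle B\rangle=O(q^\gamma)=o(\rho_0)$. Then (5) gives $\langle u\rangle=o(q)$, and so $\langle m\rangle=(1-o(1))q$. Also $b\langle1\rangle=O(q^{\gamma-\omega})$. Dividing (11) by $L$ and letting $q\to0$ gives $\gamma-\omega\le\kappa$, a contradiction.

*Case $\kappa+\omega\ge(1+\kappa)/2$.* Take $b=\lceil q^{\gamma-1}L\rceil$, and leave $K$ out of the transcript. In each batch, mark the two latest cells, or the only cell if there is just one.

If cell $(i,j)$ is unmarked, then $(i,j+2)$ is in the same batch, so $i$ is not sensed in blocks $j$ and $j+1$. If this cell is also changed, then $i$ is stale and idle throughout block $j+1$. The expected number of changed unmarked cells, per object and step, is therefore at most $s_N/b=O(q/L)$.

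The marks are determined by the prefix before the batch, so this expectation equals $\langle\text{sum of }M\text{ over the unmarked cells}\rangle$. In Lemma 4.1 we thus have $A=1-o(1)$ and $b\nu\le2b\langle1\rangle=O(q^{2\gamma-1}L)$. The lemma gives

$$(2\gamma-1-o(1))L\le\kappa L+3.$$

Hence $\gamma\le(1+\kappa)/2$, again a contradiction. ■
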